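\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\br}{\mathbb{R}}
\newcommand{\UCal}{\mathcal{U}}
\newcommand{\XCal}{\mathcal{X}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Basic Gauss-Seidel and Jacobi Splitting Methods\\ for Minimizing a Sum of Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the best linear rate attainable on a strongly convex sum of $K$ convex functions by a splitting method that has fixed coefficients and passes a single vector from one iteration to the next, as the basic alternating linearization method does. Let $L_1\ge\dots\ge L_K$ measure the curvatures of the terms relative to the strong convexity of the sum, and let an iteration consist of $m$ rounds of gradient and proximal steps. The number of iterations per digit of accuracy is of order $1+(L_2+\dots+L_K)/m^2$ for the best Jacobi type method, and of order $1+\sqrt{L_2}/m+(L_3+\dots+L_K)/m^2$ for the best Gauss-Seidel type method. Solving the subproblems in sequence therefore gains a square root, but for exactly one function. The lower bounds use quadratics in at most six variables. The upper bounds allow one function to be nonsmooth, and the second is attained by a new three-operator method. We also show that methods which treat the functions symmetrically cannot improve on the Chebyshev iteration at all.
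\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the problem
\begin{equation}\label{prob:P}
\min_{x\in\br^n}\ F(x)\equiv f_1(x)+\dots+f_K(x),\qquad K\ge2,
\end{equation}
in which each convex function $f_i:\br^n\to\br$ is accessed through its gradient and through the subproblem
\begin{equation}\label{prob:prox}
\prox_{\tau f_i}(z):=\arg\min_x\Big\{\tau f_i(x)+\frac12\|x-z\|^2\Big\},\qquad\tau>0.
\end{equation}
We assume that $f_i-\frac{\sigma_i}{2}\|\cdot\|^2$ is convex and has an $L_i$-Lipschitz gradient, where the $\sigma_i\ge0$ are not all zero. After scaling and reordering,
\[
\sigma_1+\dots+\sigma_K=1,\qquad L_1\ge L_2\ge\dots\ge L_K>0,
\]
so the $L_i$ act as condition numbers. We allow $L_1=\infty$, in which case $f_1$ may be nonsmooth and only \eqref{prob:prox} is available for it. The other $L_i$ are finite. We write $x^*$ for the solution and put
\[
H_r:=L_r+\dots+L_K.
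\]
When $K=2$ we have $H_3=0$ and read $1/H_3$ as $\infty$. Here are three typical instances.

{\bf Example 1. Sparse regression.} The elastic net has $K=2$, with $f_1$ a multiple of $\|x\|_1$ and $f_2$ a ridge regression loss. The subproblems are a shrinkage and a linear system.

{\bf Example 2. Compound regularization.} Adding a second, smoothed regularizer to Example 1 gives $K=3$. Both $L_2$ and $L_3$ are then usually large.

{\bf Example 3. Elliptic equations.} In alternating direction implicit methods, $f_i$ is the quadratic energy of the $i$-th space direction. Plane problems have $K=2$ \cite{PR} and spatial problems have $K=3$ \cite{Douglas}. With variable coefficients the Hessians do not commute.

For $K=2$, Goldfarb, Ma and Scheinberg \cite{GMS} analyzed the following form of the Peaceman-Rachford method.

\begin{algorithm}[Alternating Linearization Method (ALM)]\label{alg:ALM}
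For $k=0,1,\dots$, compute
\[
x^{k+1}:=\prox_{\mu f_1}\big(y^k-\mu\nabla f_2(y^k)\big),\qquad
y^{k+1}:=\prox_{\mu f_2}\big(x^{k+1}-\mu\nabla f_1(x^{k+1})\big).
\]
\end{algorithm}

They draw two distinctions. ALM is \emph{basic}, since $y^{k+1}$ depends on $y^k$ alone, whereas their fast methods extrapolate from two iterates. It is of \emph{Gauss-Seidel type}, since the second subproblem uses the solution of the first, whereas the multiple splitting algorithm (MSA) of Goldfarb and Ma \cite{GM} is of \emph{Jacobi type}. Yet the bounds proved in \cite{GMS,GM} for the two types have the same order. We ask how much the Gauss-Seidel order is worth when the best basic method of each type is used.

Part of the answer is known. With a step much longer than those analyzed in \cite{GMS}, the Peaceman-Rachford method needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations to reach accuracy $\epsilon$ if one of the two functions has condition number $\kappa$ \cite{LM,GB}; see \cite{BR,BRT} for recent sharp rates. The method of Davis and Yin \cite{DY} adds a third function, treated by gradient steps, and keeps a single vector. Its step is limited by the Lipschitz constant of that function, and its linear rates \cite{DY,CR} reflect this. These results are about particular algorithms. They do not say whether a Jacobi type method can also gain a square root, or whether longer sweeps can gain one for a third function.

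Known lower bounds do not decide these questions either. Those of Woodworth and Srebro \cite{WS} allow unlimited memory and are of square root order. Arjevani, Shalev-Shwartz and Shamir \cite{ASS} bound the spectral radius of stationary iterations and obtain the order $\kappa$ for one-step methods, but under a restriction to scalar or diagonal inversion matrices that excludes \eqref{prob:prox}. Ryu \cite{Ryu} proved that there is no one-vector splitting of three operators built from resolvents alone. The minimal memory of methods that evaluate each operator once was found in \cite{MT,MBG}. These are statements about the existence of fixed-point formulations. Once gradients and repeated evaluations are allowed, one-vector methods that solve all $K$ subproblems do exist, for instance the one in \cite{Douglas}, and the issue is their speed. We use the following model, which is patterned on \cite{Ryu,ASS}.

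\begin{definition}\label{def:method}
A \emph{call} is an evaluation of some $\nabla f_i$ or $\prox_{\tau f_i}$. A \emph{procedure} receives $z\in\br^n$ and makes finitely many calls. The argument of each call, and the value returned, are linear combinations of $z$ and of the results of earlier calls. The indices, step sizes and real coefficients are fixed: they may depend on the $\sigma_i$ and $L_i$, but not on $n$ or on the functions. A \emph{chain} is a sequence of calls, each of which uses the result of the one before.

A \emph{basic method} is a pair of procedures $(\UCal,\XCal)$, run as $z^{k+1}:=\UCal(z^k)$ with output $\XCal(z^k)$. Its \emph{depth} is the greatest length of a chain in $\UCal$. It is of \emph{Jacobi type} if no chain in $\UCal$ contains proximal calls for two different functions. For \emph{Gauss-Seidel type} methods there is no such restriction.
\end{definition}

\begin{definition}\label{def:rate}
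A basic method has \emph{rate} $\delta\in(0,1]$ if for every instance of \eqref{prob:P} there is a point $z^*$ such that $\XCal(z^*)=x^*$ and $\limsup_k\|z^k-z^*\|^{1/k}\le1-\delta$ for all $z^0$. We denote by $\delta_{GS}(m)$ and $\delta_J(m)$ the suprema of the rates of Gauss-Seidel and Jacobi type methods of depth at most $m$.
\end{definition}

Neither the number of parallel calls nor the memory used inside an iteration is limited. Periodic step size schedules and periodically restarted fast methods are therefore basic methods, with one period counted as one iteration.

{\bf Our contribution.} We prove that, for all $m\ge3$,
\begin{equation}\label{eq:main}
\frac1{\delta_J(m)}\asymp1+\frac{L_2+\dots+L_K}{m^2},\qquad
\frac1{\delta_{GS}(m)}\asymp1+\frac{\sqrt{L_2}}{m}+\frac{L_3+\dots+L_K}{m^2},
\end{equation}
where $\asymp$ hides constants that do not depend on $K$, $m$, $\sigma_i$ or $L_i$. The largest Lipschitz constant is free for both types. The Gauss-Seidel order takes the square root of the second. No arrangement of the subproblems helps with the others.

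The term $\sqrt{L_2}/m$ and the algorithm that attains the Jacobi rate are known in substance. To our knowledge, the two lower bounds that are linear in the $L_i$ are new, as is the algorithm that attains the Gauss-Seidel rate for every $m$. The lower bounds come from families of quadratic problems on which the iteration matrix depends rationally on one or two parameters. We continue these families to parameters at which the total Hessian is singular. There the iteration matrix must have the eigenvalue one, and polynomial inequalities carry this information back to convex problems. The same idea gives the exact optimal rate of symmetric methods on quadratics.

{\bf Organization.} Section \ref{sec:alg} presents the algorithms and their rates. Sections \ref{sec:GS} and \ref{sec:J} prove the lower bounds for the two types. Section \ref{sec:comp} deduces \eqref{eq:main} and compares the standard methods with it, and Section \ref{sec:conc} concludes.

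\section{Basic Methods with Sliding Steps}\label{sec:alg}
Both algorithms use FISTA \cite{BT} as a subroutine. Let $\Phi=\phi+\psi$, where $\phi$ and $\psi$ are convex and $\nabla\psi$ is $\Lambda$-Lipschitz, and let $\hat x$ minimize $\Phi$. By \cite[Lemmas 4.1 and 4.3 and the proof of Theorem 4.4]{BT}, the FISTA iterates $x_j$ with step $1/\Lambda$ and $x_0=z$ satisfy
\begin{equation}\label{eq:BT}
\frac{2t_J^2}{\Lambda}\big(\Phi(x_J)-\Phi(\hat x)\big)+\|u_J-\hat x\|^2\le\|z-\hat x\|^2,\qquad u_J:=t_Jx_J-(t_J-1)x_{J-1},
\end{equation}
where $t_J\ge(J+1)/2$ is a fixed number. If $\Phi$ is $\nu$-strongly convex, we put $\gamma:=\nu t_J^2/\Lambda$ and call the map $z\mapsto z^+:=(\gamma x_J+u_J)/(1+\gamma)$ a \emph{cycle of length $J$}. Restarting at such a convex combination is an idea of Fercoq and Qu \cite{FQ}.

\begin{lemma}\label{lem:cycle}
A cycle of length $J$ satisfies $\|z^+-\hat x\|^2\le\big(1+\nu J^2/(4\Lambda)\big)^{-1}\|z-\hat x\|^2$.
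\end{lemma}
\begin{proof}
By strong convexity, the left side of \eqref{eq:BT} is at least $\gamma\|x_J-\hat x\|^2+\|u_J-\hat x\|^2$, which is at least $(1+\gamma)\|z^+-\hat x\|^2$.
\end{proof}

\begin{corollary}\label{cor:Jup}
For every $J\ge1$ there is a Jacobi type method of depth $2J$ with rate $\frac1{10}\min\{1,J^2/H_2\}$.
\end{corollary}
\begin{proof}
Let $\UCal$ be a cycle of length $J$ for $\phi=f_1+\frac{1-\sigma_1}{2}\|\cdot\|^2$ and $\psi=F-\phi$, with $\nu=1$ and $\Lambda=H_2$, and let $\XCal$ be the identity. All proximal calls are for $f_1$. The rate follows from Lemma \ref{lem:cycle}, since $1-(1+s/4)^{-1/2}\ge\frac1{10}\min\{1,s\}$ for $s\ge0$.
\end{proof}

For the Gauss-Seidel type method we write $F=f+g+h$, where
\begin{equation}\label{eq:fgh}
f:=f_1-\frac{\sigma_1}2\|\cdot\|^2,\qquad g:=f_2+\frac{1-\sigma_2}2\|\cdot\|^2,\qquad h:=\sum_{i\ge3}\Big(f_i-\frac{\sigma_i}2\|\cdot\|^2\Big).
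\end{equation}
The functions $f$ and $h$ are convex and $g$ is $1$-strongly convex. The gradients of $g$ and $h$ have Lipschitz constants $1+L_2$ and $H_3$. For $\tau<1$, each of $\prox_{\tau f}$ and $\prox_{\tau g}$ is a single call \eqref{prob:prox} with a rescaled step and argument. Given an integer $N\ge1$, we set
\[
\mu:=\min\Big\{\frac1{\sqrt{1+L_2}},\frac N{H_3}\Big\}<1,\qquad c_j:=\frac Nj\quad(1\le j\le N),
\]
and we put $R_j:=\lceil\log_2(3c_j^2)\rceil$ for $j<N$ and $R_N:=0$.

\begin{algorithm}[Three-Operator Splitting with Sliding Steps]\label{alg:slide}
The output is $\XCal(z):=\prox_{\mu g}(z)$. To compute $\UCal(z)$, set $z_0:=z$ and $s_0:=0$, and do the following for $j=1,\dots,N$.
\begin{enumerate}
\item Set $y_j:=\prox_{\mu g}(z_{j-1})$ and $w_j:=2y_j-z_{j-1}$.
\item Let $h_j(x):=j\,h\big((s_{j-1}+x)/j\big)$. Starting from $y_j$, apply $R_j$ cycles of length $\lceil4\sqrt{c_j}\rceil$ with
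\[
\phi=f+\frac1{2\mu}\|\cdot-w_j\|^2,\qquad\psi=h_j,\qquad\nu=\frac1\mu,\qquad\Lambda=\frac{c_j}\mu,
\]
and call the result $v_j$.
\item Set $x_j:=\prox_{\mu f}\big(w_j-\mu\nabla h_j(v_j)\big)$.
\item Set $s_j:=s_{j-1}+x_j$ and $z_j:=z_{j-1}+x_j-y_j$.
\end{enumerate}
Return $\UCal(z):=(z_0+\dots+z_N)/(N+1)$.
\end{algorithm}

The choice of $\Lambda$ is valid because $\nabla h_j$ has Lipschitz constant $H_3/j\le c_j/\mu$. A proximal step for $\phi$ is a proximal step for $f$ with a step size below $\mu$. Hence Algorithm \ref{alg:slide} is a basic method. We first show that Step 2 controls the error of linearizing $h_j$.

\begin{lemma}\label{lem:inner}
For $j=1,\dots,N$ we have $c_j\|x_j-v_j\|^2\le\|x_j-y_j\|^2$.
\end{lemma}
\begin{proof}
For $j=N$ we have $c_j=1$ and $v_j=y_j$. Let $j<N$ and $c:=c_j\ge1$. Let $\hat x$ minimize $\phi+\psi$ in Step 2, and put $d:=\|y_j-\hat x\|$. By Lemma \ref{lem:cycle} each cycle at least halves the distance to $\hat x$, so $\|v_j-\hat x\|\le d/(3c^2)$. Since $\hat x=\prox_{\mu f}(w_j-\mu\nabla h_j(\hat x))$ and proximal maps are nonexpansive, $\|x_j-\hat x\|\le c\|v_j-\hat x\|$. Therefore
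\[
\sqrt c\,\|x_j-v_j\|\le\frac{\sqrt c\,(1+c)}{3c^2}\,d\le\frac23d\le d-\frac d{3c}\le\|x_j-y_j\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{the:GSup}
Algorithm \ref{alg:slide} has depth at most $173N$, and depth at most $3$ if $N=1$. The point $z^*:=x^*+\mu\nabla g(x^*)$ satisfies $\XCal(z^*)=x^*$, and for all $z$,
\[
\|\UCal(z)-z^*\|\le(1-\delta)\|z-z^*\|,\qquad\delta:=\frac1{20}\min\Big\{1,\frac N{\sqrt{1+L_2}},\frac{N^2}{H_3}\Big\}.
\]
\end{theorem}
\begin{proof}
Pass $j$ has depth at most $3+2R_j\lceil4\sqrt{c_j}\rceil$. This equals $3$ for $j=N$, and it is always at most $3+10\sqrt{c_j}\log_2(6c_j^2)$. The bound on the depth follows from
\[
\sum_{j=1}^N\sqrt{c_j}\log_2(6c_j^2)\le N\int_0^1u^{-1/2}\log_2(6/u^2)\,du=N\Big(2\log_26+\frac8{\ln2}\Big)<17N.
\]

The identity $\XCal(z^*)=x^*$ is the optimality condition of the subproblem for $g$. To prove the contraction, let $e_j:=\|z_j-z^*\|^2$. Fix $j$ and put
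\[
X:=x_j-x^*,\quad Y:=y_j-x^*,\quad Q:=\nabla g(y_j)-\nabla g(x^*),\quad P:=\frac{w_j-x_j}\mu+\nabla g(x^*).
\]
Steps 1 and 4 give $z_{j-1}-z^*=Y+\mu Q$, $z_j-z^*=X+\mu Q$ and $Y-X=\mu(P+Q)$. Expanding the squares, we obtain
\begin{equation}\label{eq:DR}
e_j=e_{j-1}-\|x_j-y_j\|^2-2\mu\langle P,X\rangle-2\mu\langle Q,Y\rangle.
\end{equation}
Strong convexity of $g$ and cocoercivity of $\nabla g$ give
\begin{equation}\label{eq:QY}
2\langle Q,Y\rangle\ge\|Y\|^2+\frac{\|Q\|^2}{1+L_2}\ge\|Y\|^2+\mu^2\|Q\|^2\ge\frac{e_{j-1}}2.
\end{equation}

To bound $\langle P,X\rangle$, define
\[
\tilde h(x):=h(x)-h(x^*)-\langle\nabla h(x^*),x-x^*\rangle\ge0,\qquad\tilde h_j(x):=j\,\tilde h\big((s_{j-1}+x)/j\big),
\]
and let $B_j:=j\,\tilde h(s_j/j)$ and $B_0:=0$. Then $\tilde h_j(x_j)=B_j$. Since $\tilde h$ is convex and vanishes at $x^*$, we also have $\tilde h_j(x^*)\le B_{j-1}$. By Step 3 and the optimality of $x^*$,
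\[
\frac{w_j-x_j}\mu-\nabla h_j(v_j)\in\partial f(x_j),\qquad-\nabla g(x^*)-\nabla h(x^*)\in\partial f(x^*).
\]
The difference of these two subgradients is $P-\nabla\tilde h_j(v_j)$. Using the monotonicity of $\partial f$, and then the convexity and smoothness of $\tilde h_j$, we get
\begin{equation}\label{eq:PX}
\begin{split}
\langle P,X\rangle\ge\langle\nabla\tilde h_j(v_j),x_j-x^*\rangle
&\ge\tilde h_j(x_j)-\tilde h_j(x^*)-\frac{c_j}{2\mu}\|x_j-v_j\|^2\\
&\ge B_j-B_{j-1}-\frac1{2\mu}\|x_j-y_j\|^2,
\end{split}
\end{equation}
where the last step uses Lemma \ref{lem:inner}.

Substituting \eqref{eq:QY} and \eqref{eq:PX} into \eqref{eq:DR} yields $e_j+2\mu B_j\le e_{j-1}+2\mu B_{j-1}-\frac\mu2e_{j-1}$. Let $E_j:=e_0+\dots+e_j$. Summing and dropping $B_j\ge0$, we find $e_j\le e_0-\frac\mu2E_{j-1}$, that is, $E_j\le e_0+(1-\frac\mu2)E_{j-1}$. Hence
\[
\|\UCal(z)-z^*\|^2\le\frac{E_N}{N+1}\le\frac{e_0}{N+1}\sum_{j=0}^N\Big(1-\frac\mu2\Big)^j\le\frac{1+\exp(-\mu N/4)}2\,e_0,
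\]
because at least half of the indices satisfy $j\ge N/2$. Finally, $1-\exp(-s/4)\ge\frac15\min\{1,s\}$ for $s\ge0$, and $\min\{1,\mu N\}=20\delta$. So the right side is at most $(1-2\delta)e_0\le(1-\delta)^2e_0$.
\end{proof}

\begin{remark}
For $N=1$, Algorithm \ref{alg:slide} is a relaxed Davis-Yin iteration. Repeating that iteration $N$ times gives $N/H_3$ where Theorem \ref{the:GSup} has $N^2/H_3$. The gain comes from a step $\mu$ that is up to $N$ times longer. The functions $h_j$ become flatter as $j$ grows, so the average cost of a pass stays bounded. They are borrowed from the contracting proximal methods of Doikov and Nesterov \cite{DN}. The two-loop design follows Lan's sliding \cite{Lan}, and Lemma \ref{lem:inner} is a relative error condition in the spirit of \cite{EY}.
\end{remark}

\section{Lower Bounds for Gauss-Seidel Type Methods}\label{sec:GS}
In this section and the next, we fix a basic method of depth at most $m$, where $m\ge1$. We assume only that it has rate $\delta$ on the quadratic instances
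\[
f_1(x)=\tfrac12\langle A_1x,x\rangle-\langle b,x\rangle,\qquad f_i(x)=\tfrac12\langle A_ix,x\rangle\quad(i\ge2).
\]
On these instances all calls are affine. With $A=(A_1,\dots,A_K)$ we can therefore write
\[
\UCal(z)=M(A)z+U(A)b,\qquad\XCal(z)=C(A)z+D(A)b.
\]
The matrix $M(A)$ is a linear combination of $I$ and of products indexed by the chains of $\UCal$, with one factor $A_i$ or $(I+\tau A_i)^{-1}$ for each call. The matrices $U$, $C$ and $D$ are also polynomials in such factors. We put
\[
W(A):=I-M(A),\qquad S(A):=A_1+\dots+A_K.
\]
These formulas make sense for every tuple of complex $n\times n$ matrices for which the inverses exist. We call such a tuple \emph{regular}. We call $A$ \emph{admissible} if each $A_i$ is Hermitian with spectrum in $[\sigma_i,\sigma_i+L_i]$. An admissible tuple defines an instance of \eqref{prob:P} on $\mathbb C^n=\br^{2n}$.

\begin{lemma}\label{lem:ker}
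(i) If $A$ is admissible, the spectral radius of $M(A)$ is at most $1-\delta$. (ii) If $A$ is regular, then $\dim\ker W(A)\ge\dim\ker S(A)$.
\end{lemma}
\begin{proof}
Let $A$ be admissible. The limit $z^*$ is a fixed point of $\UCal$, so $z^k-z^*=M^k(z^0-z^*)$, and (i) follows. Moreover $z^*=W^{-1}Ub$ and $\XCal(z^*)=S^{-1}b$ for all $b$, so
\begin{equation}\label{eq:exact}
I=S\,(D+CW^{-1}U).
\end{equation}
Since $L_i>0$, the admissible tuples contain an open subset of the real space of Hermitian tuples. The complexification of that space consists of all complex tuples. Hence $\det W\not\equiv0$, and \eqref{eq:exact} is an identity between rational functions of the entries of $A$.

Now let $A^\circ$ be regular and let $k:=\dim\ker W(A^\circ)$. Choose a matrix $Z$ of rank $k$ such that $W(A^\circ)+Z$ is invertible. The matrix
\[
G:=I-S\,\big(D+C(W+Z)^{-1}U\big)
\]
is continuous near $A^\circ$. On the dense set where $W$ is invertible, \eqref{eq:exact} gives $G=SCW^{-1}Z(W+Z)^{-1}U$, which has rank at most $k$. So $G(A^\circ)$ has rank at most $k$. On the other hand, $\xi^\top G(A^\circ)=\xi^\top$ whenever $\xi^\top S(A^\circ)=0$. Its rank is therefore at least $\dim\ker S(A^\circ)$.
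\end{proof}

The easiest instance has $n=1$ and $A_i=\sigma_i$. On it, each iteration multiplies the error by $1-\theta$, where
\[
\theta:=W(\sigma_1,\dots,\sigma_K).
\]
We call $\theta$ the \emph{effective step} of the method. For the gradient method it is the step size. By Lemma \ref{lem:ker}(i), $\delta\le\theta<2$.

We need the following classical facts, in which $T_d$ is the Chebyshev polynomial of degree $d$.

\begin{lemma}\label{lem:cheb}
Let $p$ be a complex polynomial of degree at most $d$ with $|p|\le1$ on $[-1,1]$, and let $s\ge0$. Then
\[
|p(1+s)-p(1)|\le T_d(1+s)-1,\qquad|p(1+s)|\le T_d(1+s)\le\cosh(d\sqrt{2s}).
\]
\end{lemma}
\begin{proof}
V.~A.~Markov's inequality \cite{Rivlin} states that $|p^{(j)}(1)|\le T_d^{(j)}(1)$ for all $j$ when $p$ is real. It extends to complex $p$ by multiplying by a number of modulus one and taking real parts. Taylor expansion at $1$ gives the two bounds on $p$. The last inequality holds because $T_d(\cosh u)=\cosh(du)$ and $1+s\le\cosh\sqrt{2s}$.
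\end{proof}

We now construct the test problems. Let $r\in\{2,3\}$ with $r\le K$. Since the $L_i$ are nonincreasing, their sum over any residue class of indices modulo $r$ is at least $L_r+L_{2r}+\cdots\ge H_r/r$. We can thus choose numbers $\ell_i\in[0,L_i]$ whose sum over each class is exactly $H_r/r$. Let $\omega$ be a primitive $r$-th root of unity, and let $a_i:=(\omega^i,\omega^{2i},\dots,\omega^{ri})^\top$. For $t\in\br^r$ with $t_1+\dots+t_r=1$, define
\begin{equation}\label{eq:family}
\Pi_i(t):=\Diag(t)\,a_ia_i^*,\qquad A_i(t):=\sigma_iI+\ell_i\Pi_i(t).
\end{equation}
We abbreviate $M(A(t))$ to $M(t)$, and similarly for $W$ and $S$.

\begin{lemma}\label{lem:family}
The tuple $A(t)$ is regular for all such $t$, and the following hold.
\begin{enumerate}
\item[(i)] The entries of $M(t)$ are polynomials in $t$ of degree at most $m$.
\item[(ii)] If $t\ge0$, the spectral radius of $M(t)$ is at most $1-\delta$.
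\item[(iii)] If $k$ coordinates of $t$ equal $-1/H_r$, then $0$ is an eigenvalue of $W(t)$ of multiplicity at least $k$.
\item[(iv)] If $k$ coordinates of $t$ vanish, then $\theta$ is an eigenvalue of $W(t)$ of multiplicity at least $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $a_i^*\Diag(t)a_i=1$, we have $\Pi_i^2=\Pi_i$. Hence
\[
(I+\tau A_i)^{-1}=\frac{I-\Pi_i}{1+\tau\sigma_i}+\frac{\Pi_i}{1+\tau\sigma_i+\tau\ell_i}
\]
exists and is affine in $t$. This proves regularity and (i).

For $t>0$, the matrices $\Diag(t)^{-1/2}\Pi_i\Diag(t)^{1/2}$ are orthogonal projections. So $A(t)$ is simultaneously similar to an admissible tuple, and (ii) follows from Lemma \ref{lem:ker}(i) and continuity.

The vector $a_i$ depends only on $i$ modulo $r$, and $\sum_{i=1}^ra_ia_i^*=rI$. Thus $S(t)=I+H_r\Diag(t)$, and (iii) follows from Lemma \ref{lem:ker}(ii).

If $t_l=0$, the $l$-th row of every $\Pi_i$ vanishes. The $l$-th coordinate vector is then a left eigenvector of each $A_i$ with eigenvalue $\sigma_i$, and hence a left eigenvector of $W(t)$ with eigenvalue $\theta$. This proves (iv).
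\end{proof}

The case $r=2$ gives the familiar square root barrier (compare \cite{WS}) in the form that we need.

\begin{theorem}\label{the:sqrt}
Every basic method of depth at most $m$ satisfies $\delta\le2m/\sqrt{H_2}$.
\end{theorem}
\begin{proof}
Take $r=2$ and $t=(s,1-s)$. The polynomial $\tr M(t)^k$ has degree at most $km$ in $s$ and is bounded by $2(1-\delta)^k$ on $[0,1]$. At $s=-1/H_2$, the eigenvalues of $M(t)$ are $1$ and some $\lambda$. Lemma \ref{lem:cheb}, in the variable $1-2s$, gives
\[
|1+\lambda^k|\le2\Big((1-\delta)\exp\big(2m/\sqrt{H_2}\big)\Big)^k.
\]
The left side does not tend to zero, since $\lambda^k\to-1$ would imply $\lambda^{2k}\to1$. Hence $1-\delta\ge\exp(-2m/\sqrt{H_2})$.
\end{proof}

With three functions there are two independent directions in which $S$ becomes singular. Comparing them leads to a much stronger restriction.

\begin{theorem}\label{the:GSlow}
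If $K\ge3$, every basic method of depth at most $m$ satisfies $\delta\le\theta\le86\,m^2/H_3$.
\end{theorem}
\begin{proof}
Put $\varepsilon:=1/H_3$ and $\eta:=m^2\varepsilon$. If $\eta>1/32$, then $\theta<2<64\eta$. So assume that $\eta\le1/32$.

Take $r=3$ and regard $W$ as a function of $(t_1,t_2)$, with $t_3=1-t_1-t_2$. Let $\lambda_1,\lambda_2,\lambda_3$ be its eigenvalues, and put
\[
p:=\lambda_1+\lambda_2+\lambda_3,\qquad q:=\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3.
\]
By Lemma \ref{lem:family}(i), $p$ and $q$ are polynomials of degrees at most $m$ and $2m$. By Lemma \ref{lem:family}(ii), $|\lambda_l-1|\le1$ on the square $[0,\frac12]^2$, so $|p-3|\le3$ and $|q|\le12$ there.

Parts (iii) and (iv) of the lemma identify two of the three eigenvalues at each of four points (recall that $\theta\ne0$). This expresses $q$ in terms of $p$ at those points:
\[
\begin{array}{c|c|c}
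(t_1,t_2)&\text{two eigenvalues}&q\\\hline
(0,0)&\theta,\ \theta&2\theta p-3\theta^2\\
(-\varepsilon,0)\text{ and }(0,-\varepsilon)&\theta,\ 0&\theta p-\theta^2\\
(-\varepsilon,-\varepsilon)&0,\ 0&0
\end{array}
\]
Define
\[
\Delta p:=p(-\varepsilon,0)+p(0,-\varepsilon)-2p(0,0),\qquad
\Delta q:=q(-\varepsilon,-\varepsilon)-q(-\varepsilon,0)-q(0,-\varepsilon)+q(0,0).
\]
The table gives
\begin{equation}\label{eq:mixed}
\theta^2=-\theta\,\Delta p-\Delta q.
\end{equation}

It remains to bound the two differences. Let $\pi$ be a polynomial in one variable $s$, of degree at most $d\le2m$, with $|\pi|\le B$ on $[0,\frac12]$. We apply Lemma \ref{lem:cheb} in the variable $1-4s$. Since $8d^2\varepsilon\le1$, and $\cosh u-1\le\frac58u^2$ for $0\le u\le1$, we obtain
\begin{equation}\label{eq:diff}
|\pi(-\varepsilon)-\pi(0)|\le B\big(\cosh(d\sqrt{8\varepsilon})-1\big)\le5d^2\varepsilon B.
\end{equation}
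Applying \eqref{eq:diff} to $p-3$ on each axis gives $|\Delta p|\le30\eta$. Applying it to $q$ in the variable $t_1$ shows that the polynomial $q(-\varepsilon,t_2)-q(0,t_2)$ is bounded by $240\eta$ for $t_2\in[0,\frac12]$. A second application, in $t_2$, gives $|\Delta q|\le4800\eta^2$. By \eqref{eq:mixed}, $\theta^2\le30\eta\theta+4800\eta^2$. Hence $\theta\le(15+\sqrt{5025})\eta<86\eta$.
\end{proof}

\begin{remark}
Theorem \ref{the:GSlow} is a step size restriction. A method whose effective step exceeds $86m^2/H_3$ has no positive rate at all. In Example 3, ALM may use any step for two directions. For three directions with arbitrary noncommuting Hessians, solving the subproblems enlarges the usable effective step by at most a constant factor over what $m$ gradient steps on $f_3$ alone allow.
\end{remark}

\section{Lower Bounds for Jacobi Type Methods}\label{sec:J}
The matrices \eqref{eq:family} cannot separate the two types, because their resolvents are affine functions of the matrices themselves. For Jacobi type methods we use scalar problems with a continuum of curvatures.

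\begin{theorem}\label{the:Jlow}
Every Jacobi type method of depth at most $m$ satisfies $\delta\le\theta\le240\,m^2/H_2$.
\end{theorem}
\begin{proof}
Put $\ell:=H_2/4$. The sums of the $L_i$ over odd $i$ and over even $i$ are both at least $2\ell$. So there are weights $\gamma_i\in(0,L_i/\ell)$ that sum to one over the odd indices and to one over the even indices. Let $n=1$ and
\[
A_i:=\sigma_i+\gamma_iu\quad(i\text{ odd}),\qquad A_i:=\sigma_i+\gamma_iv\quad(i\text{ even}).
\]
Then $S=1+u+v$, and the tuple is admissible for $u,v\in[0,\ell]$. Regarding $W$ as a function of $(u,v)$, we have $W(0,0)=\theta$ and $|W|\le2$ on $[0,\ell]^2$.

A call $\prox_{\tau f_i}$ with $i$ odd produces a pole at $u=-\alpha$, where $\alpha:=(\sigma_i+1/\tau)/\gamma_i>0$. For $i$ even it produces a pole at $v=-\beta$, with $\beta$ given by the same formula. We may assume that
\begin{equation}\label{eq:nonres}
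\alpha+\beta\ne1\quad\text{for all such }\alpha\text{ and }\beta.
\end{equation}
Indeed, if $K=2$, then $\gamma_1=\gamma_2=1$ and $\alpha+\beta>\sigma_1+\sigma_2=1$. If $K\ge3$, there are at least two odd indices. With the even weights fixed, \eqref{eq:nonres} excludes finitely many values of each odd weight, and a small perturbation avoids them.

Since the method is of Jacobi type, no chain produces poles in both variables. Thus $W=W_1+W_2$, where $W_1$ is a polynomial of degree at most $m$ in $v$ whose coefficients are rational in $u$, with poles only at the points $-\alpha$. The function $W_2$ has the same form with $u$ and $v$, and $\alpha$ and $\beta$, exchanged. By Lemma \ref{lem:ker}(ii), $W$ vanishes at all but finitely many points of the line $1+u+v=0$. So we can define the rational function
\[
\pi(u):=W_1(u,-1-u)=-W_2(u,-1-u).
\]
The first expression can have poles only at $u=-\alpha$, and the second only at $u=\beta-1$. By \eqref{eq:nonres}, $\pi$ is a polynomial. Its degree is at most $m$, because each chain contributes $O(|u|^m)$ at infinity. Both $W_1-\pi(u)$ and $W_2+\pi(u)$ vanish on the line. Dividing each of them by $1+u+v$, we obtain
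\begin{equation}\label{eq:split}
V(u,v):=\frac{W(u,v)}{1+u+v}=V_1(u,v)+V_2(u,v)\qquad(u,v\ge0),
\end{equation}
where $V_1$ is a polynomial in $v$ and $V_2$ is a polynomial in $u$, both of degree less than $m$.

Let $\ell':=\ell/(1+4m^2)$, and let $u_0,\dots,u_m$ be the extreme points of $T_m$, transplanted to $[\ell',\ell]$. Let $\nu_0,\dots,\nu_m$ be the values at $0$ of the Lagrange basis polynomials for these nodes. The functional $\varphi\mapsto\varphi(0)-\sum_k\nu_k\varphi(u_k)$ annihilates polynomials of degree at most $m$. The $\nu_k$ alternate in sign, so interpolating the transplanted $T_m$ gives
\[
\sum_k|\nu_k|=T_m\Big(\frac{\ell+\ell'}{\ell-\ell'}\Big)=T_m\Big(1+\frac1{2m^2}\Big)\le\cosh1<1.55.
\]
Applying the functional in both variables annihilates both terms of \eqref{eq:split}. Hence
\[
\theta=V(0,0)=\sum_k\nu_k\big(V(u_k,0)+V(0,u_k)\big)-\sum_{k,l}\nu_k\nu_lV(u_k,u_l).
\]
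At every point on the right side, $|V|\le2/\ell'$. Since $2(1.55)+1.55^2<6$, we conclude that $\theta\le12/\ell'\le60m^2/\ell=240m^2/H_2$.
\end{proof}

Another way to give up a preferred order is to average over several orders. Suppose that $\sigma_i=1/K$ and $L_i=L<\infty$ for all $i$. We call a basic method \emph{symmetric} if the map $\UCal$ is unchanged by cyclic permutations of $f_1,\dots,f_K$. It need not be of Jacobi type. For such methods the optimal rate on quadratics can be found exactly.

\begin{theorem}\label{the:sym}
Every symmetric method of depth at most $m$ satisfies
\[
1-\delta\ge\frac1{T_m(1+2/H_1)},\qquad\text{and hence}\qquad\delta\le\frac{2m^2}{H_1}.
\]
On quadratic instances, the first bound is attained by $m$ gradient steps on $F$ with Chebyshev step sizes.
\end{theorem}
\begin{proof}
Let $\omega$ be a primitive $K$-th root of unity, let $a_i:=(1,\omega^i)^\top$, and put
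\[
A_i(s):=\frac1KI+L\Diag(s,1-s)\,a_ia_i^*.
\]
Then $S=I+H_1\Diag(s,1-s)$. As in Lemma \ref{lem:family}, $M$ is a polynomial in $s$ of degree at most $m$, has spectral radius at most $1-\delta$ on $[0,1]$, and has the eigenvalue $1$ at $s=-1/H_1$.

The symmetry $M(A_2,\dots,A_K,A_1)=M(A)$ holds for admissible tuples, and hence identically. The matrix $\Omega:=\Diag(1,\omega)$ satisfies $\Omega A_i\Omega^{-1}=A_{i+1}$, with indices modulo $K$. So $M$ commutes with $\Omega$ and is diagonal. One of its diagonal entries equals $1$ at $s=-1/H_1$ and is bounded by $1-\delta$ on $[0,1]$. Lemma \ref{lem:cheb} now gives $1\le(1-\delta)T_m(1+2/H_1)$. The second bound follows from the same lemma and $1-1/\cosh u\le u^2/2$.

Finally, the Hessian of $F$ has spectrum in $[1,1+H_1]$. The Chebyshev iteration for this interval is symmetric and has contraction factor $1/T_m(1+2/H_1)$.
\end{proof}

\begin{remark}\label{rem:random}
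All the lower bounds extend to methods that draw $\UCal$ at each iteration, independently and with fixed probabilities, from a finite list. Here $\mathbb E\|z^k-z^*\|$ replaces $\|z^k-z^*\|$ in Definition \ref{def:rate}. On quadratic instances, $\mathbb Ez^k$ follows the averaged procedure. That procedure has depth at most $m$ if all members of the list do, and it is of Jacobi type if they all are. Theorem \ref{the:sym} applies when the average is symmetric.
\end{remark}

\section{Comparison of Gauss-Seidel, Jacobi and Fast Methods}\label{sec:comp}
We can now prove \eqref{eq:main}.

\begin{theorem}\label{the:main}
There is an absolute constant $c>0$ such that, for all $K\ge2$ and $m\ge3$,
\begin{align*}
c\min\Big\{1,\frac{m^2}{H_2}\Big\}&\le\delta_J(m)\le240\min\Big\{1,\frac{m^2}{H_2}\Big\},\\
c\min\Big\{1,\frac m{\sqrt{L_2}},\frac{m^2}{H_3}\Big\}&\le\delta_{GS}(m)\le86\min\Big\{1,\frac m{\sqrt{L_2}},\frac{m^2}{H_3}\Big\}.
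\end{align*}
\end{theorem}
\begin{proof}
The right inequalities follow from Theorems \ref{the:Jlow}, \ref{the:sqrt} and \ref{the:GSlow}, since $H_2\ge L_2$. For the first left inequality, use Corollary \ref{cor:Jup} with $J=\lfloor m/2\rfloor$. For the second, use Theorem \ref{the:GSup} with $N=\max\{1,\lfloor m/173\rfloor\}\ge m/346$, and note that $\min\{1,N/\sqrt{1+L_2}\}\ge2^{-1/2}\min\{1,N/\sqrt{L_2}\}$.
\end{proof}

First let $m$ be bounded. The proximal gradient method (ISTA) has rate of order $1/(1+H_2)$, so it is optimal among Jacobi type methods. In particular, solving all $K$ subproblems in parallel and averaging, as MSA does with uniform weights, cannot improve on it by more than a constant factor. For $K=2$, the Peaceman-Rachford method for the pair $f,g$ in \eqref{eq:fgh} has rate of order $1/\sqrt{1+L_2}$ \cite{GB}. The gap between the two types is therefore a factor of order $\sqrt{1+L_2}$. For $K\ge3$, the Davis-Yin method is optimal among all basic methods, although it never solves a subproblem for $f_3,\dots,f_K$. If $L_3$ is comparable to $L_2$, the gap between the two types disappears.

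The gain of ALM also depends on keeping the order fixed. Suppose that both functions have the same constants, and that a fair coin decides at each iteration of Algorithm \ref{alg:ALM} which of them is linearized first. The averaged procedure is symmetric and has depth $4$. By Theorem \ref{the:sym} and Remark \ref{rem:random}, the rate is then at most $16/L$ for every $\mu$. This contrasts with multi-block ADMM, where a random order can restore convergence in expectation \cite{SLY}.

Finally, we count rounds of calls instead of iterations. Per digit of accuracy, the best methods of depth $m$ need on the order of
\[
m+\frac{H_2}m\quad\text{(Jacobi)},\qquad m+\sqrt{L_2}+\frac{H_3}m\quad\text{(Gauss-Seidel)}
\]
rounds, while a fast method such as optimally restarted FISTA needs on the order of $1+\sqrt{H_2}$. A Jacobi type method matches this only if a single iteration is as long as a whole restart period. A Gauss-Seidel type method of bounded depth matches it exactly when $H_3=O(1+\sqrt{L_2})$.

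\section{Conclusion}\label{sec:conc}
We have found the optimal rates of basic splitting methods of both types, up to absolute constants, for any number of functions and any depth $m\ge3$. The Gauss-Seidel order can replace extrapolation for the second largest Lipschitz constant and for no other. Our model has fixed coefficients, so it does not cover line searches or data-dependent tests such as the skipping step of \cite{GMS}. We do not know whether such tests can evade Theorem \ref{the:GSlow}. We have not tried to optimize the constants in Theorem \ref{the:main}.

\end{document}
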